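\documentclass{amsart}
\title{The cost of bipartization in hyperconnectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\tG}{\widetilde{G}}

\begin{document}

\begin{abstract}
Let $G$ be a graph on $n$ ordered vertices. Its bipartization splits each vertex in two, separating the edges that go forward from those that go backward. Crespo Ruiz (2023) proved that if the bipartization is independent in generic hyperconnectivity of dimension $k$, then $G$ is independent in dimension $2k$. For $k=1$ the converse holds after reordering the vertices (Bernstein 2017).

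We show that this converse fails for every $k\ge2$: for each $d\ge 2$ there is a graph independent in dimension $d$ all of whose bipartizations need dimension at least $\lfloor(2d+1)/3\rfloor$. We also prove that every graph on $n$ vertices independent in dimension $d$ has a bipartization independent in dimension $2d/3+O(\sqrt{d\log n})$. Hence the worst ratio between the two dimensions tends to $2/3$ when $\log n\ll d\ll n$, and the same holds for bar-and-joint rigidity. For arbitrary $n$, dimension $(2/3+\varepsilon)d$ suffices after deleting at most $6d^2ne^{-\varepsilon^2d/100}$ edges.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider the generic hyperconnectivity matroid $\HH_d(n)$ of Kalai \cite{Kalai}, whose ground set is the edge set of $K_n$. We call its independent graphs \emph{$d$-independent}. For $d=2k$ it is the algebraic matroid of skew-symmetric matrices of rank at most $2k$. On bipartite graphs it is, for every $d$, the algebraic matroid of rectangular matrices of rank at most $d$, also known as bipartite rigidity. See \cite{BDGGL,CS-Pf,KNN}.

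In his work on multiassociahedra, Crespo Ruiz \cite{Crespo} links these two completion problems by the following operation.

\begin{definition}
The \emph{bipartization} of a graph $G=([n],E)$ with respect to a linear order $\prec$ on $[n]$ is the bipartite graph, on two copies of $[n]$, with edge set
\[
B(G,\prec)=\{(x,y):\{x,y\}\in E,\ x\prec y\}.
\]
\end{definition}

\begin{theorem}[{\cite[Corollary 4.10]{Crespo}}]\label{thm:crespo}
If a bipartization of $G$ is $k$-independent, then $G$ is $2k$-independent.
\end{theorem}

The proof degenerates the Pfaffian ideal to a determinantal one, and the criterion is strong enough to show that $k$-triangulations are bases of $\HH_{2k}(n)$. It is observed in \cite{Crespo} that the converse fails for $K_{2k+2}\setminus\{1,2\}$ with the natural order. That example disappears when the order may be chosen: it is enough to put the ends of the missing edge first and last. For $k=1$ a good order always exists.

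\begin{theorem}[Bernstein {\cite[Theorem 4.2, Remarks 3.5 and 4.3]{Bernstein}}]\label{thm:bernstein}
A graph is $2$-independent if and only if one of its bipartizations is $1$-independent, that is, a forest.
\end{theorem}

The two theorems suggest that every $2k$-independent graph might have a $k$-independent bipartization. This would describe skew-symmetric completion in rank $2k$ in terms of rectangular completion in rank $k$. (A different extension of Bernstein's criterion is proposed in \cite[Conjecture 5.4]{BDGGL}. We do not address it.)

To measure how far this is from being true, let $\beta(G)$ be the least $k$ such that some bipartization of $G$ is $k$-independent, and put
\[
\beta(d,n)=\max\{\beta(G): G\text{ is a $d$-independent graph on $[n]$}\}.
\]
For $n>d$ we have $d/2\le\beta(d,n)\le d$, by Theorem~\ref{thm:crespo} and an easy insertion argument (Lemma~\ref{lem:easy}). Bernstein's theorem says that $\beta(2,n)=1$. We know of no other earlier bounds.

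\subsection*{Summary of methods and results}

The \emph{corank} of a graph in dimension $k$ is the least number of edges whose deletion makes it $k$-independent. We write $\RR_d$ for the generic bar-and-joint rigidity matroid in dimension $d$. Our first result is an obstruction.

\begin{theorem}\label{thm:lower}
Let $d\ge2$.
\begin{enumerate}
\item There is a $d$-independent graph on $2d^2$ vertices all of whose bipartizations contain $K_{r,r}$, where $r=\lfloor(2d+1)/3\rfloor$. Hence
\[
\beta(d,n)\ge\left\lfloor\frac{2d+1}{3}\right\rfloor\qquad\text{for } n\ge 2d^2.
\]
\item Let $0<\varepsilon\le1/2$, $d\ge1/\varepsilon$ and $n\ge3d/\varepsilon$. There is a $d$-independent graph on $n$ vertices all of whose bipartizations contain $K_{r,r}$ with $r\ge 2(1-\varepsilon)d/3$, and have corank at least $\varepsilon^3dn/54$ in every dimension $k\le(2/3-\varepsilon)d$.
\end{enumerate}
These graphs are also independent in $\RR_d$.
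\end{theorem}

Since $\lfloor(4k+1)/3\rfloor>k$ for $k\ge2$, extending the first graph to a basis gives:

\begin{corollary}
For $k\ge2$ and $n\ge8k^2$ there is a basis of $\HH_{2k}(n)$ with no $k$-independent bipartization.
\end{corollary}

So $k=1$ is the only case in which Theorem~\ref{thm:crespo} is a characterization. Our second result is a converse to that theorem with the constant of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Let $d\ge 2$ and let $G$ be a graph on $n$ vertices that is $d$-independent, or independent in $\RR_{d-1}$. Let $\varepsilon>0$ and let $k\ge(2/3+\varepsilon)d$ be an integer. Then some bipartization of $G$ has corank at most
\[
6d^2n\,e^{-\varepsilon^2d/100}
\]
in dimension $k$. In particular, some bipartization is $k$-independent whenever
\[
k>\frac{2d}{3}+10\sqrt{d\ln(6d^2n)}.
\]
Both statements hold even for generic points along the moment curve, and hence also with corank and independence taken in $\RR_k$.
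\end{theorem}

\begin{corollary}\label{cor:limit}
If $d/n\to0$ and $(\log n)/d\to0$, then $\beta(d,n)/d\to2/3$. The same is true if bar-and-joint rigidity replaces hyperconnectivity for both the graph and its bipartization.
\end{corollary}

In terms of corank, $2/3$ is the threshold however large $n$ is. Below it, a fixed fraction of the edges may have to be deleted. Above it, the number of deleted edges per vertex is exponentially small in $d$. For exact independence we do not know whether the condition $\log n=o(d)$ can be dropped (Remark~\ref{rem:open}).

The examples are odd cycles of complete bipartite graphs. The good order comes from a random partition of the vertices into three classes. To analyze it we prove a sampling theorem (Theorem~\ref{thm:sampling}) which says, roughly, that keeping a random fraction $\theta$ of the vertices multiplies the required dimension by at most $\theta$. Its proof encodes stresses along the moment curve as rational functions and counts their residues. The use of spans over a field of rational functions, together with dimension counts over subspaces, is taken from the comparison of random Reed--Solomon codes with random linear codes by Levi, Mosheiff and Shagrithaya \cite{LMS}. Here we also need to sample the vertices, and to let both sides of the graph share their parameters.

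\subsection*{Structure of the paper}
Section~\ref{sec:stresses} collects the background on stresses. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:sampling} contains the sampling theorem, and Section~\ref{sec:upper} deduces Theorem~\ref{thm:upper} and Corollary~\ref{cor:limit} from it.

\section{Hyperconnectivity and stresses}\label{sec:stresses}

\subsection{Definition of the stress spaces}

We write a configuration of $n$ points in $\R^a$ as an $n\times a$ matrix $p$ with rows $p_x$, and a bipartite graph as a subset of $[n]\times[n]$. \emph{Generic} means algebraically independent over $\Q$. The \emph{double cover} of $G=([n],E)$ is
\[
\tG=\{(x,y):\{x,y\}\in E\}.
\]
It contains all bipartizations of $G$. The set of neighbors of $v$ in $G$ is $N(v)$.

\begin{definition}
A \emph{stress} of $\Gamma\subset[n]\times[n]$ at $(p,q)$ is a real $n\times n$ matrix $\omega$, supported on $\Gamma$, with $p^T\omega=0$ and $\omega q=0$. A \emph{skew} (respectively, \emph{symmetric}) \emph{stress} of $G$ at $p$ is a skew-symmetric (respectively, symmetric) matrix $\omega$, supported on $\tG$, with $\omega p=0$.
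\end{definition}

The row of the hyperconnectivity matrix for an edge $x<y$ has $p_y$ in block $x$ and $-p_x$ in block $y$. So the dependences among the rows for $G$ are its skew stresses. Likewise, the corank of $\Gamma$ in dimension $k$ is the dimension of its space of stresses at generic $p,q$ in $\R^k$. As in \cite{KNN}, we also allow $p$ and $q$ to have different dimensions.

Given parameters $t_1,\dots,t_n$, let $P_k$ be the configuration along the moment curve, with rows $(1,t_x,\dots,t_x^{k-1})$. We will use three standard facts.

\begin{enumerate}
\item[(F1)] If the positions are polynomials over $\Q$ in some parameters, each stress space has its least dimension when the parameters are generic.
\item[(F2)] If $p$ and $q$ are generic in $\R^k$, or equal to $P_k$ with distinct parameters, then every nonzero row or column of a stress has more than $k$ nonzero entries.
\item[(F3)] $K_{r,r}$ has corank at least $(r-k)^2$ in dimension $k\le r$, because the tensor product of two linear dependences, one on each side, is a stress. With affine dependences one gets that $K_{k+2,k+2}$ is dependent in $\RR_k$.
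\end{enumerate}

Results along the moment curve transfer to bar-and-joint rigidity:

\begin{theorem}[{\cite[Theorem 1.1]{CS-moment}}]\label{thm:moment}
For distinct real $t_1,\dots,t_n$, the hyperconnectivity matroid of $P_k$ equals the bar-and-joint rigidity matroid of the points $(t_x,t_x^2,\dots,t_x^k)$.
\end{theorem}

\subsection{Properties of independent graphs}

The upper bound uses only the following two properties.

\begin{definition}\label{def:adm}
A graph is \emph{$d$-admissible} if:
\begin{enumerate}
\item its vertices can be labeled so that each has at most $2d-1$ neighbors with a smaller label; and
\item at generic positions in $\R^d$, it has no nonzero skew stress or it has no nonzero symmetric stress.
\end{enumerate}
We always assume admissible graphs to be labeled as in (1).
\end{definition}

\begin{lemma}\label{lem:adm}
Graphs that are $d$-independent, or independent in $\RR_{d-1}$, are $d$-admissible.
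\end{lemma}

\begin{proof}
Both matroids have rank less than $dm$ on $m\ge1$ vertices. So every subgraph has a vertex of degree at most $2d-1$, which gives (1). For $d$-independent graphs, (2) holds by definition. In the other case let $p$ be generic in $\R^{d-1}$. A symmetric stress at the points $(p_x,1)$ satisfies $\sum_y\omega_{xy}(p_x-p_y)=0$ for all $x$. It is therefore a bar-and-joint stress, and vanishes. Now apply (F1).
\end{proof}

\begin{lemma}\label{lem:easy}
If $G$ is $d$-admissible, then $\tG$ is $2d$-independent, and some bipartization of $G$ has no nonzero stress at $(P_d,P_d)$ for distinct parameters.
\end{lemma}

\begin{proof}
Given a nonzero stress, let $v$ be the largest label whose row or column is nonzero. That row and that column are supported on the neighbors of $v$ with smaller label. For $\tG$ in dimension $2d$ this contradicts (F2).

For the second claim, build an order by inserting $1,2,\dots,n$ in turn, each with at most $d$ of its already inserted neighbors on either side. The same argument then applies in dimension $d$.
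\end{proof}

\section{Bipartizations of blown-up cycles}\label{sec:lower}

\begin{definition}
Let $m\ge3$. The \emph{ring} with blocks $X_i$, $i\in\Z/m\Z$, is the graph on the disjoint union of the $X_i$ whose edges join every vertex of $X_i$ to every vertex of $X_{i+1}$, for all $i$.
\end{definition}

\begin{lemma}\label{lem:ring}
Suppose that $m$ is odd and $|X_i|=d-e_i$, with $e_i\ge0$ and $\sum_ie_i\ge d$. Then the ring is $d$-independent and independent in $\RR_d$.
\end{lemma}

\begin{proof}
By (F1) and Theorem~\ref{thm:moment}, it suffices to find positions along the moment curve, possibly repeated, with no nonzero skew stress.

Take $d$ distinct points $b_1,\dots,b_d$ of the curve. They are a basis of $\R^d$. Cover $[d]$ by sets $I_i$ with $|I_i|=e_i$, and place the vertices of $X_i$ at the points $b_s$, $s\notin I_i$. Let $Q_i$ be the matrix having these points as rows, and let $U_i$ be their span. Each $Q_i$ has independent rows, and $\bigcap_iU_i=0$.

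Let $\omega$ be a skew stress, with blocks $\omega_{i,i\pm1}$, and put
\[
A_i=Q_i^T\,\omega_{i,i+1}\,Q_{i+1}\in\R^{d\times d}.
\]
The equations at the vertices of $X_i$ are $\omega_{i,i-1}Q_{i-1}+\omega_{i,i+1}Q_{i+1}=0$. Multiplying on the left by $Q_i^T$ and using $\omega_{i,i-1}=-\omega_{i-1,i}^T$, we get $A_i=A_{i-1}^T$. Hence $A_{i+2}=A_i$ and, as $m$ is odd, all the $A_i$ are equal. The columns of this common matrix lie in every $U_i$, so it is zero. Since $Q_i$ and $Q_{i+1}$ have independent rows, $\omega_{i,i+1}=0$ for all $i$.
\end{proof}

\begin{lemma}\label{lem:sweep}
If $r\ge 1$ and $|X_{i-1}|+|X_{i+1}|\ge3r-2$ for all $i$, then every bipartization of the ring contains $K_{r,r}$.
\end{lemma}

\begin{proof}
Some block has at least $r$ vertices, because $3r-2>2(r-1)$. Given an order, let $I$ be its shortest initial segment containing $r$ vertices of a single block, say $X_i$. Every other block has at most $r-1$ vertices in $I$. So at least $3r-2-2(r-1)=r$ vertices of $X_{i-1}\cup X_{i+1}$ come after $I$, and they are all adjacent to the $r$ vertices of $X_i\cap I$.
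\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For part (1), take $m=2d+1$. Give size $d-1$ to the $d$ blocks $X_{4s}$, $0\le s<d$, and size $d$ to the rest. This ring has $2d^2$ vertices and Lemma~\ref{lem:ring} applies to it.

No two small blocks have indices differing by $2$. Indeed, that would give $2(s-s')\equiv1\pmod{2d+1}$, whereas $2(s-s')-1$ is odd and has absolute value at most $2d-1$. Hence $|X_{i-1}|+|X_{i+1}|\ge2d-1\ge3r-2$, and we conclude by Lemma~\ref{lem:sweep} and (F3). For $n>2d^2$, add isolated vertices.

For part (2), let $e=\lfloor\varepsilon d\rfloor\ge\varepsilon d/2$ and let $m$ be the least odd integer with $m\ge d/e$. Then $3\le m\le2/\varepsilon+2\le3/\varepsilon$. The ring with $m$ blocks of size $d-e$ satisfies Lemma~\ref{lem:ring}, and satisfies Lemma~\ref{lem:sweep} with
\[
r=\left\lfloor\frac{2(d-e)+2}{3}\right\rfloor\ge\frac{2(1-\varepsilon)d}{3}\ge k+\frac{\varepsilon d}{3}.
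\]
Take $\lfloor\varepsilon n/(3d)\rfloor\ge\varepsilon n/(6d)$ disjoint copies of it, and add isolated vertices to reach $n$. By (F3), each copy contributes at least $(\varepsilon d/3)^2$ to the corank of any bipartization.
\end{proof}

\begin{remark}
For $d=4$ the block sizes in part (1) are $(3,4,4,3,3,4,4,4,3)$. This is a $4$-independent graph with $32$ vertices and $114$ edges, and each of its bipartizations contains $K_{3,3}$.
\end{remark}

\section{Random subgraphs along the moment curve}\label{sec:sampling}

In this section $G$ is any graph on $[n]$, and $\delta(D)$ denotes the corank of $\tG$ in dimension $D$. We fix positive integers $d$, $j\le d$ and $D\le 2d$, and put
\[
\eta=2dn\exp\left(-\frac{j(j-1)}{6d}\right).
\]
We also fix parameters $t_1,\dots,t_n$ and two $n\times D$ matrices $p,q$, all jointly generic.

\subsection{Stresses as rational functions}

Let $\K=\R(z)$. To an $n\times n$ real matrix $\omega$ with columns $\omega_1,\dots,\omega_n$ we associate
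\[
f_\omega(z)=\sum_{y=1}^n\frac{\omega_y}{z-t_y}\in\K^n.
\]
Expanding at infinity shows that $\omega P_l=0$ if and only if $f_\omega=O(z^{-l-1})$. For a linear space $W$ of matrices, let $F(W)$ be the $\K$-span of $\{f_\omega:\omega\in W\}$, and let $W_v=\{\omega_v:\omega\in W\}$. Dimensions of $\K$-subspaces of $\K^n$ are taken over $\K$.

\begin{lemma}\label{lem:residues}
If $\omega P_l=0$ for all $\omega\in W$, then
\[
\dim W+l\dim F(W)\le\sum_{v=1}^n\dim W_v.
\]
\end{lemma}

\begin{proof}
We claim that every finite-dimensional real subspace $A\subset\K^n$ satisfies
\[
\dim_\R(A+zA)\ge\dim_\R A+\dim\K A.
\]
Consider the $\K$-linear map
\[
\K\otimes_\R A\to\K\otimes_\R(A+zA),\qquad 1\otimes f\mapsto1\otimes zf-z\otimes f.
\]
In real bases its matrix is $J'-zJ$, where $J,J'$ are real and $J$, the matrix of the inclusion, has independent columns. So some maximal minor is a nonzero polynomial and the map is injective. Its image lies in the kernel of the multiplication map $\K\otimes_\R(A+zA)\to\K A$, which is onto. This proves the claim.

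Now put $A_0=\{f_\omega:\omega\in W\}$ and $A_{i+1}=A_i+zA_i$. By the claim, $\dim_\R A_l\ge\dim W+l\dim F(W)$. The elements of $A_l$ vanish at infinity, and their only poles are simple poles at the $t_v$, with residue in $W_v$. Such a function is determined by its residues, so $\dim_\R A_l\le\sum_v\dim W_v$.
\end{proof}

Let $\F_v$ be the field generated over $\Q$ by the entries of $p$ and the $t_y$ with $y\ne v$.

\begin{lemma}\label{lem:special}
Let $W$ be a space of matrices with zero $v$-th column and let $C\subset\R^n$ be a subspace, both defined by linear equations over $\F_v$. Then
\[
\dim\bigl(C\cap\{f_\omega(t_v):\omega\in W\}\bigr)=\dim\bigl(\K C\cap F(W)\bigr).
\]
\end{lemma}

\begin{proof}
Choose bases $(c^a)$ of $C$ and $(\omega^b)$ of $W$ with entries in $\F_v$. The right side equals $\dim C+\operatorname{rank}(f_{\omega^b})-\operatorname{rank}(c^a,f_{\omega^b})$. The left side is the same expression after substituting $t_v$ for $z$. This substitution is a field isomorphism $\F_v(z)\to\F_v(t_v)$, so it preserves ranks.
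\end{proof}

\begin{lemma}\label{lem:count}
Let $C_1,\dots,C_n$ be subspaces of $\R^n$ and let $u$ be a real $n\times D$ matrix. Let $\sigma$ be the dimension of the space of matrices $\omega$ with $\omega_v\in C_v$ for all $v$ and $\omega u=0$. Then every $\K$-subspace $U\subset\K^n$ satisfies
\[
\sum_{v=1}^n\dim(\K C_v\cap U)\le D\dim U+\sigma.
\]
\end{lemma}

\begin{proof}
The map $\omega\mapsto\omega u$ sends $\bigoplus_v(\K C_v\cap U)$ to $U^D$. Its kernel has dimension at most $\sigma$, since extending scalars preserves the dimension of a kernel.
\end{proof}

These lemmas will lead to inequalities of the following form.

\begin{lemma}\label{lem:recursion}
Let $0<\mu\le2d$ and $l_0=\lceil\mu\rceil$. Let $(w_l)_{l\ge l_0}$ be non-increasing, let $0\le\rho_l\le n$, and suppose that
\[
w_l+l\rho_l\le\mu\rho_{l-1}+\sigma\qquad\text{for all }l>l_0.
\]
Then $w_l\le\sigma+\eta$ for all $l\ge l_0+j$.
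\end{lemma}

\begin{proof}
If $l\rho_l\ge\mu\rho_{l-1}$ for some $l$ with $l_0<l<l_0+j$, then $w_l\le\sigma$ and we are done. Otherwise, for $1\le i<j$,
\[
\rho_{l_0+i}\le\Bigl(1-\frac{i}{\mu+i}\Bigr)\rho_{l_0+i-1}\le e^{-i/(3d)}\rho_{l_0+i-1}.
\]
Hence $\mu\rho_{l_0+j-1}\le\eta$, and the hypothesis for $l=l_0+j$ gives the result.
\end{proof}

\subsection{The sampling theorem}

\begin{theorem}\label{thm:sampling}
Let $0<\theta\le1$ and let $S,T\subset[n]$ be random sets with $\Pr(v\in S)=\Pr(v\in T)=\theta$ for every $v$. Assume that the $n$ pairs of indicators $(1_{v\in S},1_{v\in T})$ are mutually independent. If $k\ge\lceil\theta D\rceil+2j$, then the space of stresses of $\tG\cap(S\times T)$ at $(P_k,P_k)$ has expected dimension at most $\delta(D)+2\eta$.
\end{theorem}

Note that the events $v\in S$ and $v\in T$ may be correlated, and that the two copies of a vertex have the same parameter.

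\begin{proof}
Let $\mu=\theta D$ and $l_0=\lceil\mu\rceil$. We sample one side at a time.

\smallskip
\emph{Step 1.} Let $W^l(S)$ be the space of stresses of $\tG\cap([n]\times S)$ at $(p,P_l)$. We show that
\begin{equation}\label{eq:one}
\E\dim W^l(S)\le\delta(D)+\eta\qquad\text{for }l\ge l_0+j.
\end{equation}

Let $C_v$ be the space of vectors $c$ supported on $N(v)$ with $p^Tc=0$. Take $l>l_0$, $v\in S$ and $\omega\in W^l(S)$. The matrix $\omega'$ with entries
\[
\omega'_{xy}=(t_y-t_v)\,\omega_{xy}
\]
lies in $W^{l-1}(S\setminus v)$. As $l\ge1$, the columns of $\omega$ add up to zero, so
\[
f_{\omega'}(t_v)=-\sum_{y\ne v}\omega_y=\omega_v\in C_v.
\]
Both $C_v$ and $W^{l-1}(S\setminus v)$ are defined over $\F_v$. By Lemma~\ref{lem:special},
\[
\dim W^l(S)_v\le a_v:=\dim\bigl(\K C_v\cap F(W^{l-1}(S\setminus v))\bigr).
\]
Define $a_v$ by the same formula when $v\notin S$. In that case $W^l(S)_v=0$, so Lemma~\ref{lem:residues} gives
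\[
\dim W^l(S)+l\dim F(W^l(S))\le\sum_v1_{v\in S}\,a_v.
\]
The variable $a_v$ depends only on $S\setminus v$, so the right side has expectation $\theta\,\E\sum_va_v$. Since $W^{l-1}(S\setminus v)\subset W^{l-1}(S)$, Lemma~\ref{lem:count} with $u=q$ gives
\[
\sum_va_v\le D\dim F(W^{l-1}(S))+\delta(D).
\]
Thus $w_l=\E\dim W^l(S)$ and $\rho_l=\E\dim F(W^l(S))$ satisfy Lemma~\ref{lem:recursion} with $\sigma=\delta(D)$, and \eqref{eq:one} follows.

\smallskip
\emph{Step 2.} Let $Z^l(S,T)$ be the space of stresses of $\tG\cap(S\times T)$ at $(P_{l+j},P_l)$. Fix $l>l_0$, and let $C'_v$ be the space of vectors $c$ supported on $N(v)\cap S$ with $P_{l+j-1}^Tc=0$. Since $v\notin N(v)$, this space is defined over $\F_v$ and depends only on $S\setminus v$.

Take $v\in T$ and $\omega\in Z^l(S,T)$. This time we remove $v$ from both sides: the matrix with entries
\[
\omega'_{xy}=(t_x-t_v)(t_y-t_v)\,\omega_{xy}
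\]
lies in $Z^{l-1}(S\setminus v,T\setminus v)$. Let $\Delta_v$ be the diagonal matrix with entries $t_x-t_v$. The computation of Step 1 gives
\[
f_{\omega'}(t_v)=\Delta_v\,\omega_v\in C'_v.
\]
As $\Delta_v$ is injective on vectors supported on $N(v)$, Lemma~\ref{lem:special} yields
\[
\dim Z^l(S,T)_v\le a'_v:=\dim\bigl(\K C'_v\cap F(Z^{l-1}(S\setminus v,T\setminus v))\bigr).
\]
Again $a'_v$ is defined for every $v$, and it is independent of the event $v\in T$. By Lemma~\ref{lem:residues},
\[
\E\dim Z^l(S,T)+l\,\E\dim F(Z^l(S,T))\le\theta\,\E\sum_va'_v.
\]

Because $\tG$ is symmetric, the matrices with $\omega_v\in C'_v$ for all $v$ and $\omega p=0$ are exactly the transposes of the elements of $W^{l+j-1}(S)$. So Lemma~\ref{lem:count} with $u=p$ gives
\[
\sum_va'_v\le D\dim F(Z^{l-1}(S,T))+\dim W^{l+j-1}(S).
\]
By \eqref{eq:one}, the last term has expectation at most $\delta(D)+\eta$. We can therefore apply Lemma~\ref{lem:recursion} with $\sigma=\delta(D)+\eta$, and obtain
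\[
\E\dim Z^{l_0+j}(S,T)\le\delta(D)+2\eta.
\]
For $k\ge l_0+2j$, every stress of $\tG\cap(S\times T)$ at $(P_k,P_k)$ lies in $Z^{l_0+j}(S,T)$.
\end{proof}

\section{Independent bipartizations}\label{sec:upper}

\subsection{The double cover}

Theorem~\ref{thm:sampling} needs information about $\tG$, whereas our hypothesis concerns $G$. The case $\theta=1$ of the theorem itself lets us pass from one to the other. We keep the notation $\delta$ and $\eta$.

\begin{proposition}\label{prop:cover}
If $G$ is $d$-admissible and $2j+1\le d$, then $\delta(d+2j+1)\le2d\eta$.
\end{proposition}

\begin{proof}
Suppose that $G$ has no nonzero skew stress at generic positions in $\R^d$. Let $2j+1\le c\le d-1$, and take jointly generic configurations $p$ in $\R^d$ and $u,u'$ in $\R^c$.

Let $\omega$ be a stress of $\tG$ with the left vertices at $(p\,|\,u)$ and the right vertices at $(p\,|\,u')$. Then $\omega-\omega^T$ is a skew stress of $G$ at $p$, so $\omega$ is symmetric. Consequently, $\omega$ is a symmetric stress of $G$ at the generic configuration $(p\,|\,u\,|\,u')$ in $\R^{d+2c}$.

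By (F1), applied twice, $\delta(d+c)$ is at most the dimension of the space of symmetric stresses of $G$ at $P_{d+2c}$. These are stresses of $\tG$ at $(P_{d+2c},P_{d+2c})$. Apply Theorem~\ref{thm:sampling} with $S=T=[n]$, $D=d+c+1\le2d$ and $k=d+2c\ge D+2j$. We get
\[
\delta(d+c)\le\delta(d+c+1)+2\eta.
\]
The result follows by adding over $c$, since $\delta(2d)=0$ by Lemma~\ref{lem:easy}.

If instead $G$ has no nonzero symmetric stress, use $\omega+\omega^T$ and exchange the words ``skew'' and ``symmetric''.
\end{proof}

\subsection{The choice of the order}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:adm}, $G$ is $d$-admissible. It is enough to find a bipartization whose space of stresses at $(P_k,P_k)$ has dimension at most $6d^2ne^{-\varepsilon^2d/100}$. Indeed, by (F1) the bound then holds for $2n$ generic points on the moment curve or in $\R^k$, and by Theorem~\ref{thm:moment} it holds in $\RR_k$.

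If $\varepsilon\ge1/3$ then $k\ge d$ and Lemma~\ref{lem:easy} applies. If $\varepsilon<1/3$ and $\varepsilon d<400$, then $e^{-\varepsilon^2d/100}>e^{-4/3}>1/6$, and the bound exceeds the number of edges. So assume $\varepsilon<1/3$ and $\varepsilon d\ge400$, and put
\[
j=\lfloor\varepsilon d/4\rfloor,\qquad D=d+2j+1.
\]
Then $100\le j<d/12$, so $2j+1\le d$ and $D\le 2d$. Moreover,
\begin{equation}\label{eq:constants}
k\ge\frac{2d}3+4j\ge\Bigl\lceil\frac{2D}{3}\Bigr\rceil+2j,
\qquad
\frac{j(j-1)}{6d}\ge\frac{0.99\cdot0.98\,\varepsilon^2d}{96}\ge\frac{\varepsilon^2d}{100}.
\end{equation}

Assign each vertex to one of three classes $L$, $M$, $R$, uniformly and independently. With the labels of Definition~\ref{def:adm}, let $\prec$ list first $L$ by increasing label, then $M$ in any order, and finally $R$ by decreasing label. Put $B=B(G,\prec)$.

For $v\in L$, the entries of $B$ in column $v$ correspond to the neighbors of $v$ that lie in $L$ and have smaller label. Given that $v\in L$, their number is binomial, with fewer than $2d$ trials and success probability $1/3$. By Hoeffding's inequality \cite{Hoeffding}, a binomial variable with $N$ trials exceeds its mean by $j$ or more with probability at most $e^{-2j^2/N}$. So column $v$ has more than $k$ entries with probability at most $e^{-j^2/d}$. The same is true of row $v$ when $v\in R$.

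Obtain $B'$ from $B$ by emptying every column in $L$ and every row in $R$ that has more than $k$ entries. The expected number of deleted edges is at most $2dne^{-j^2/d}\le\eta$.

By (F2), a stress of $B'$ at $(P_k,P_k)$ vanishes on the columns in $L$ and on the rows in $R$. So it is a stress of $\tG\cap(S\times T)$, where
\[
S=L\cup M,\qquad T=M\cup R.
\]
These sets satisfy the hypotheses of Theorem~\ref{thm:sampling} with $\theta=2/3$. By that theorem, \eqref{eq:constants} and Proposition~\ref{prop:cover}, the stress space of $B'$ has expected dimension at most $(2d+2)\eta$.

Restoring an edge raises this dimension by at most one. Hence the stress space of $B$ has expected dimension at most
\[
(2d+3)\eta\le3d\eta\le6d^2n\,e^{-\varepsilon^2d/100},
\]
and some order does at least as well as the expectation. Finally, if $k>2d/3+10\sqrt{d\ln(6d^2n)}$, the choice $\varepsilon=k/d-2/3$ makes this bound less than $1$.
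\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
The hypotheses imply $d\to\infty$ and $\sqrt{d\ln(6d^2n)}=o(d)$. Theorem~\ref{thm:upper} then gives $\limsup\beta(d,n)/d\le2/3$. For each fixed $\varepsilon$, Theorem~\ref{thm:lower}(2) eventually gives $\beta(d,n)>(2/3-\varepsilon)d$.

For bar-and-joint rigidity, the upper bound is Theorem~\ref{thm:upper} with $d+1$ in place of $d$. The lower bound follows from Theorem~\ref{thm:lower}(2), since $K_{r,r}$ is dependent in $\RR_k$ for $k\le r-2$ by (F3).
\end{proof}

\begin{remark}\label{rem:open}
We do not know whether $\sup_n\beta(d,n)=(2/3+o(1))d$. This supremum could even equal $\lfloor(2d+1)/3\rfloor$, as it does for $d=2$ by Theorem~\ref{thm:bernstein}.

The random order above cannot decide this. Start with $3d$ isolated vertices and, for each $d$-subset of them, add very many new vertices adjacent to exactly that subset. The resulting graph is $d$-independent, by (F2). Some $d$-subset lies in a single class, and with high probability it has at least $d$ common neighbors in each of $L$ and $R$. The random bipartization then contains $K_{d,d}$. Yet inserting each new vertex in the middle of its neighbors gives a $\lceil d/2\rceil$-independent bipartization.
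\end{remark}

\end{document}
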